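# Distributional Boosting: Safe Families and Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional boosting fits an additive predictor to every parameter of a response distribution. Its loss is typically non-convex with unbounded curvature, and it has been unclear whether the method finds the true model even under correct specification. We show that the answer depends on the response family. We characterize the families whose risk has no spurious stationary point for any design, and we show that a non-degenerate spurious minimum can be used to capture boosting from its usual starting point. We then classify the ten standard families of `gamboostLSS`. Gaussian, gamma and uncensored log-normal and log-logistic boosting converge linearly to an efficient estimator in fixed dimension, and remain consistent with $e^{o(n)}$ arbitrarily correlated base learners. The negative binomial risk has no spurious stationary points either. Weibull, beta, Student $t$, zero-inflated and censored boosting can be inconsistent with a fixed number of covariates, for all small step sizes and every stopping iteration.

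## 1 INTRODUCTION

Additive models for location, scale and shape (Rigby and Stasinopoulos, 2005) let covariates act on the whole conditional distribution of a response. When there are many candidate effects, these models are commonly fitted by boosting.

**Boosting Distributions** The cyclic algorithm of Mayr et al. (2012) updates the distribution parameters in turn. The non-cyclic algorithm of Thomas et al. (2018) updates only the most promising one. Both are implemented in `gamboostLSS` (Hofner et al., 2016), where the user picks a response family and the algorithm is otherwise unchanged.

**Related Literature** Consistency of boosting is known for convex losses (Zhang and Yu, 2005), and for squared loss with nearly exponentially many predictors (Bühlmann, 2006). Schulte and Rügamer (2025) prove linear convergence of block-wise boosting under smoothness and the Polyak–Łojasiewicz inequality. They show that the Gaussian location-scale loss is biconvex but neither convex nor $L$-smooth, observe divergence in experiments, and recommend small step sizes. Adaptive step sizes are studied by Zhang et al. (2022) and Wu et al. (2026). Recent convergence results for multi-parameter boosting concern the training loss (Chapelle et al., 2026; arXiv:2612.19355).

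Outside boosting, it is classical that a location can be identified under a wrong scale in linear exponential families and under symmetry (Gourieroux et al., 1984; Newey and Steigerwald, 1997). Our positive results build on this idea. Spurious optima of a correctly specified likelihood are known for Gaussian mixtures (Jin et al., 2016). Tomo et al. (2026) study sign flips and identifiability in zero-inflated logistic regression.

**Problem Statement** Suppose that the model is correct, the step size is small and the sample is large. Does distributional boosting recover the true conditional distribution? To our knowledge, this was open even for the Gaussian family.

**Our Contributions** We analyze both algorithms with a fixed step size, without projection, clipping or line search. We obtain:

1. A necessary and sufficient condition on the family for the absence of spurious stationary points (Theorem 1).
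2. Matching convergence and failure theorems for boosting (Theorems 2 and 3).
3. A classification of the smooth, strictly log-concave location-scale families and of the ten standard families (Theorems 4 and 5).
4. A dimension-free global convergence rate and high-dimensional consistency (Theorem 6).

All proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. The positive constants $c,C$ may change from line to line. A *family* is a set of distributions $P_\theta$, $\theta\in\mathbb R^K$, with the link functions absorbed into $\theta$. Its loss is $\ell(y,\theta)=-\log p_\theta(y)$. For a true value $\theta^*$ and a fitted value $\theta$, put
$$d=\theta-\theta^*,\qquad D(\theta^*,\theta)=\mathrm{KL}(P_{\theta^*}\|P_\theta),\qquad g=\nabla_\theta D,\qquad H=\nabla^2_\theta D .$$

Throughout, we assume the following regularity conditions, which hold for all named families below.

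- The loss is $C^3$ in $\theta$. On compact sets of $\theta$, the loss and these derivatives have an envelope whose second moment is locally bounded in $\theta^*$.
- The map $\theta\mapsto P_\theta$ is a homeomorphism onto its image in total variation.
- The Fisher information $I(\theta)=H(\theta,\theta)$ is positive definite.

A family is *coercive* if $D(\theta^*,\theta)\to\infty$ as $|\theta|\to\infty$, for every $\theta^*$.

### 2.2 Distributional Additive Models

The features $x=(x_1,\dots,x_p)$ come in blocks $x_j\in\mathbb R^{p_j}$, such as single covariates or spline bases. The first block is the intercept $x_1=1$. The predictors are
$$\theta_\beta(x)_k=\sum_{j=1}^p x_j^\top\beta_{kj},\qquad k=1,\dots,K .$$
We use the norm $\|\beta\|_1=\sum_{k,j}|\beta_{kj}|$ and its dual $\|\beta\|_\infty=\max_{k,j}|\beta_{kj}|$.

A *design* consists of a boundedly supported law of $x$ and a coefficient $\beta^*$, with $y\mid x\sim P_{\theta_{\beta^*}(x)}$. Thus every design is correctly specified. It is *finite* if $x$ takes finitely many values, and has *full rank* if $\mathbb E[xx^\top]\succ0$. For $n$ independent observations, the training loss and the excess risk are
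$$L_n(\beta)=\frac1n\sum_{i=1}^n\ell(y_i,\theta_\beta(x_i)),\qquad \mathcal E(\beta)=\mathbb E\,D(\theta_{\beta^*}(x),\theta_\beta(x)).$$

A stationary point $\beta$ of $\mathcal E$ is *spurious* if $\mathcal E(\beta)>0$. It is a *trap* if, in addition, $\nabla^2\mathcal E(\beta)\succ0$. A family *has traps* if some finite design has one.

### 2.3 Cyclic and Non-cyclic Updates

Fix a step size $\nu$ and penalty matrices $P_j\succeq0$. A *step* for parameter $k$ is as follows.

1. Compute $\tilde y_i=-\partial_k\ell(y_i,\theta_\beta(x_i))$.
2. For each $j$, let $\gamma_j$ minimize $n^{-1}\sum_i(\tilde y_i-x_{ij}^\top\gamma)^2+\gamma^\top P_j\gamma$.
3. Select the $j$ with the smallest residual sum of squares and add $\nu\gamma_j$ to $\beta_{kj}$.

A *cyclic round* performs the steps $k=1,\dots,K$ in succession. A *non-cyclic round* computes all $K$ candidate steps and performs the one that gives the smallest loss. Ties are broken arbitrarily, and $\beta^{[m]}$ denotes the coefficient after $m$ rounds. *Population boosting* replaces sample averages by expectations.

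## 3 THEORETICAL PROPERTIES OF DISTRIBUTIONAL BOOSTING

### 3.1 Warm Up: The Gaussian Family

Let $\theta=(\mu,\log\sigma)$, $a=(\mu-\mu^*)/\sigma^*$ and $u=\log(\sigma/\sigma^*)$. Then
$$D=u+\tfrac12(e^{-2u}-1)+\tfrac12a^2e^{-2u},$$
which is not convex. At a stationary point of $\mathcal E$, however, differentiating in the direction of the mean error gives $\mathbb E[a^2e^{-2u}]=0$, so $a=0$. Differentiating in the direction of the scale error then gives $\mathbb E[u(1-e^{-2u})]=0$, so $u=0$. We next show that an argument of this kind exists whenever its conclusion holds for all designs.

### 3.2 Aligned Families

**Definition 1.** A family is *aligned* if there are affine maps $v_1,\dots,v_r:\mathbb R^{2K}\to\mathbb R^K$ with the following property. Whenever $\theta\ne\theta^*$, the numbers $g^\top v_1(\theta^*,\theta),\dots,g^\top v_r(\theta^*,\theta)$ are not all zero, and the first non-zero one is positive.

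For example, a two-parameter family is aligned if it is *triangular*, meaning that
$$d_1g_1>0\ \text{ if } d_1\neq0,\qquad d_2g_2>0\ \text{ if } d_1=0\ne d_2. \tag{1}$$

**Theorem 1.** *If a family is aligned, no design has a spurious stationary point. Otherwise, some finite full-rank design has one.*

The next two theorems transfer this alternative to the algorithm.

**Theorem 2.** *Fix an aligned family, a full-rank design and $R>|\beta^*|$. There are $\nu_0,c,C>0$ such that the following holds with probability tending to one. The loss $L_n$ has a unique stationary point $\hat\beta_n$ in $\{|\beta|\le R\}$, and every cyclic or non-cyclic path with $\nu\le\nu_0$ that stays in this ball satisfies*
$$|\beta^{[m]}-\hat\beta_n|^2\le C(1-c\nu)^m .$$
*The limit is efficient: $\sqrt n(\hat\beta_n-\beta^*)\Rightarrow N(0,[\nabla^2\mathcal E(\beta^*)]^{-1})$.*

*If the family is coercive, then for any bounded set of starting points, $R$ can be chosen so that all these paths stay in the ball. The convergence statements also hold for population boosting, with limit $\beta^*$.*

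A spurious point would be harmless if boosting never came near it. The usual start, an intercept-only model, offers no such protection.

**Theorem 3.** *Suppose that a family is not aligned. Then there are a finite full-rank design with component-wise linear base learners, a number $\nu_0>0$, and an open set $U$ of intercept-only models containing the best intercept-only model, with the following properties.*

*(a) For every $\nu\le\nu_0$ and every start in $U$, non-cyclic population boosting converges to a spurious stationary point.*

*(b) If the family has traps, the design can be chosen so that, for some $c>0$ and with probability tending to one,*
$$\inf_{m\ge0}\mathcal E(\beta^{[m]})\ge c$$
*simultaneously for both algorithms, all $\nu\le\nu_0$ and all starts in $U$.*

**Corollary 1.** *A coercive family is aligned if and only if, for every full-rank design and every start, non-cyclic population boosting converges to $\beta^*$ for all sufficiently small $\nu$.*

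### 3.3 Classification of Families

Consider $y=\mu+\sigma\epsilon$ with $\theta=(\mu,\log\sigma)$, where $\epsilon$ has density $f\propto e^{-\rho}$ on $\mathbb R$ and $\rho''>0$. Call this location-scale family *balanced* if
$$\mathbb E\,\rho'(s\epsilon)=0\quad\text{for all }s>0 .$$
Every symmetric $f$ is balanced.

**Theorem 4.** *A balanced location-scale family is aligned and coercive. An unbalanced one has traps.*

**Remark 1.** A location error distorts the fitted scale. Without balance, a scale error also biases the fitted location. Theorem 4 shows that any amount of this feedback lets the two errors sustain each other on some design.

We now treat the ten families listed by Hofner et al. (2016), with their standard links.

**Theorem 5.** *The following classification holds.*

| Family | $\theta$ | Result |
|---|---|---|
| Gaussian; uncensored log-normal and log-logistic | $(\mu,\log\sigma)$ | aligned, coercive |
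| Gamma | (log mean, log shape) | aligned, coercive |
| Negative binomial | $(\log\mu,\log r)$ | aligned |
| Weibull (accelerated failure time form) | $(\mu,\log\sigma)$ | has traps |
| Beta | (logit mean, log precision) | has traps |
| Student $t$ | $(\mu,\log\sigma,\log\text{df})$ | has traps |
| Zero-inflated Poisson | $(\log\mu,\operatorname{logit}\pi)$ | has traps |
| Zero-inflated negative binomial | $(\log\mu,\log r,\operatorname{logit}\pi)$ | has traps |
| Gaussian, log-normal, log-logistic or Weibull, right-censored at a fixed point | $(\mu,\log\sigma)$ | has traps |

*Here $r$ is the negative binomial size and $\pi$ is the probability of an excess zero.*

### 3.4 High-dimensional Designs

The constants in Theorem 2 come from compactness and depend on $p$. In high dimensions, the training loss can be unbounded below and a different argument is needed.

**Assumption 1.** For all $j$, $|x_j|\le1$ and the eigenvalues of $\mathbb E[x_jx_j^\top]+P_j$ lie in $[\kappa,1/\kappa]$. Moreover, $\|\beta^*\|_1\le\Lambda$ and $\|\beta^{[0]}\|_1\le\Lambda$.

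Nothing is assumed about the dependence between blocks, and the design need not have full rank.

**Theorem 6.** *Consider the gamma family, or a balanced location-scale family with $|z\rho''(z)|\le C|\rho'(z)|$, such as the Gaussian or logistic. Under Assumption 1, there are $\nu_0,c,C>0$, depending only on the family, $\kappa$ and $\Lambda$, such that the following holds for both algorithms and all $\nu\le\nu_0$.*

*(a) Population boosting satisfies, for all $m$,*
$$\mathcal E(\beta^{[m]})\le C\,[\log(e+\nu m)]^{-c}. \tag{2}$$

*(b) Let the design vary with $n$, with $q_n:=n/\log(2p)\to\infty$, and let $\nu m_n=o(\log^2q_n)$. With probability tending to one, boosting on the sample satisfies (2) for all $m\le m_n$. In particular, $\mathcal E(\beta^{[m_n]})\to0$ in probability if also $\nu m_n\to\infty$.*

**Remark 2.** The obstacle is that an inflated scale can hide a large location error, as observed empirically by Seitzer et al. (2022). We show that the distance $R$ to the truth controls this effect through the inequality $\mathcal E\le CR\log R\,\|\nabla\mathcal E\|_\infty$. This is just enough, because $\int^\infty dR/(R\log R)$ diverges.

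## 4 DISCUSSION

The response family determines whether distributional boosting can be trusted for all designs. For the Gaussian family, the divergence found by Schulte and Rügamer (2025) is cured by a small step size when the model is correct and the sample is large. Five of the ten standard families, and the survival families under censoring, have a second pathology that neither small steps nor more data remove.

**Practical Implications** For families with traps, a loss that decreases smoothly and levels off does not certify a correct fit. Comparing runs from several non-constant offsets is a sensible check. Since traps belong to the population likelihood, they also concern other local fitting methods.

**Future Research** Several questions remain open. Our counterexamples are worst-case designs obtained by a separation argument, and we do not quantify how frequent or how deep traps are. The negative binomial family is not coercive, so Theorem 2 covers only its bounded paths. For a non-aligned family without traps, we prove failure only in the population. Finally, we do not know whether the logarithmic rate in (2) can be improved.

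# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

### A.1 Progress in One Round

Let $J$ be the loss on which boosting is run. Let $\Sigma_j$ be the corresponding sample or population second moment of $x_j$, and put $Q_j=\Sigma_j+P_j$.

**Lemma 1.** *Suppose that all $Q_j$ have eigenvalues in $[\kappa,1/\kappa]$ and that, whenever $\|\beta'-\beta\|_1\le1$,*
$$\|\nabla J(\beta')\|_\infty\le C_1,\qquad\|\nabla J(\beta')-\nabla J(\beta)\|_\infty\le C_1\|\beta'-\beta\|_1+\eta .$$
*Put $G=\|\nabla J(\beta)\|_\infty$. For $\nu\le\nu_0$, a round of either algorithm leads to a point $\beta^+$ with*
$$\|\beta^+-\beta\|_1\le C\nu(G+\eta),\qquad J(\beta^+)\le J(\beta)-c\nu G^2+C\nu\eta^2 .$$
*The constants $\nu_0,c,C$ depend only on $\kappa,C_1,K$.*

*Proof.* Consider a step for parameter $k$, with current block gradients $h_j=\nabla_{kj}J$ and $G_k=\max_j|h_j|$. Then $\gamma_j=-Q_j^{-1}h_j$. This fit reduces the mean squared residual by $2h_j^\top Q_j^{-1}h_j-\gamma_j^\top\Sigma_j\gamma_j$, which lies between $h_j^\top Q_j^{-1}h_j$ and twice that number. Hence the selected step has length at most $\nu G_k/\kappa$, and its inner product with the current gradient is at most $-\kappa\nu G_k^2/2$.

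For small $\nu$, a cyclic round or a single candidate step stays within distance one of $\beta$. Its length $S$ satisfies $S\le K\nu(G+C_1S+\eta)/\kappa$, so $S\le C\nu(G+\eta)$. All gradients along it are therefore within $\eta'=C\nu(G+\eta)+\eta$ of $\nabla J(\beta)$. Each step changes $J$ by at most
$$-\kappa\nu G_k^2/2+2\eta'\nu G_k/\kappa\le-\kappa\nu G_k^2/4+C\nu\eta'^2 .$$
For the parameter that attains $G$ we have $G_k^2\ge G^2/2-\eta'^2$. For small $\nu$, this proves the claim for a cyclic round and for that parameter's candidate step. A non-cyclic round does at least as well as this candidate. ∎

### A.2 Certificates

Any finitely supported law of pairs $(\theta^*,\theta)$ defines a *canonical design*. Its features are $z=(1,\theta^*,\theta)$, and its true coefficient reads off $\theta^*$. Let $\beta^\circ$ be the coefficient that reads off $\theta$. Then
$$\nabla\mathcal E(\beta^\circ)=\mathbb E[g\otimes z],\qquad\nabla^2\mathcal E(\beta^\circ)=\mathbb E[H\otimes zz^\top]. \tag{3}$$

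A *certificate* is a finite list of $K\times K$ matrices $V,W_1,W_2,\dots$ such that
$$g^\top Vd\ \ge\ \sum_i(W_id)^\top H\,(W_id)\qquad\text{for all }\theta^*,\theta. \tag{4}$$

**Lemma 2.** *If every certificate consists of zero matrices, the family has traps.*

*Proof.* The pairs in (3) form a convex set. Suppose that it contains a pair with zero gradient and positive definite Hessian. Then the design has full rank, so $\theta\ne\theta^*$ with positive probability, and $\beta^\circ$ is a trap.

Otherwise, separate this set from $\{0\}\times\{H'\succ0\}$. We obtain $(v,M)\neq0$, with $M$ symmetric, such that
$$\langle v,g\otimes z\rangle-\langle M,H\otimes zz^\top\rangle\ge-\langle M,H'\rangle$$
for all $(\theta^*,\theta)$ and all $H'\succ0$. This forces $M\succeq0$. Let $H'\to0$ and decompose $M$ into rank-one matrices. The result is $g^\top v\ge\sum_iw_i^\top Hw_i$, where $v$ and the $w_i$ are now affine maps of $(\theta^*,\theta)$, not all zero.

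On the diagonal $\theta=\theta^*$ we have $g=0$ and $H\succ0$. Hence each $w_i$ vanishes there, which means $w_i=W_id$. Next, put $\theta=\theta^*+td$, divide by $t$ and let $t\downarrow0$. This gives $d^\top I(\theta^*)v(\theta^*,\theta^*)\ge0$ for all $d$. So $v$ also vanishes on the diagonal and $v=Vd$. We have found a non-zero certificate, a contradiction. ∎

**Lemma 3.** *Every certificate has the following properties.*

*(a) If positive multiples of Fisher matrices $I(\theta_l)$ converge to $ee^\top\ne0$, then $e$ is a left eigenvector of $V$ and of all $W_i$. We call $e$ a limit direction.*

*(b) Suppose that $Vd=bd$ and $W_id=w_id$ for scalars $b,w_i$. If $\varphi(t)=D(\theta^*,\theta^*+td)$ fails to be non-decreasing on $t>0$ for some $\theta^*$, then $b=0$ and all $w_i=0$.*

*(c) If all the matrices vanish outside the entry $(k,k)$, and $I_{kl}(\theta)\ne0$ for some $\theta$ and $l\neq k$, then they are zero.*

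*Proof.* Rescaling $d\to0$ in (4) gives
$$d^\top IVd\ge\sum_i(W_id)^\top I\,W_id\ge0. \tag{5}$$

(a) In the limit, $(e^\top d)(e^\top Vd)\ge\sum_i(e^\top W_id)^2$. Thus $e^\top W_id=0$ whenever $e^\top d=0$. Also, two linear forms with a non-negative product are proportional.

(b) With $w=\sum_iw_i^2$, (4) gives $b\varphi'(t)\ge wt\varphi''(t)$, and (5) gives $b\ge w$. Take $t_0>0$ with $\varphi'(t_0)<0$. If $w>0$, then $t^{-b/w}\varphi'(t)$ is non-increasing. Hence $\varphi'(t)\le\varphi'(t_0)$ for all $t\ge t_0$, contradicting $\varphi\ge0$. So $w=0$, and $b\varphi'(t_0)\ge0$ gives $b=0$.

(c) The left side of (5) is $V_{kk}d_k(Id)_k$, which takes both signs unless $V_{kk}=0$. Then (5) forces $W_i=0$. ∎

For a diagonal certificate with $V=\operatorname{diag}(b_k)$, (4) becomes
$$\sum_kb_kd_kg_k\ge\sum_{k,l}M_{kl}d_kd_lH_{kl},\qquad M_{kl}=\sum_i(W_i)_{kk}(W_i)_{ll}. \tag{6}$$
Note that $M_{kk}=0$ implies $M_{kl}=0$ for all $l$.

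## B PROOFS AND DERIVATIONS

### B.1 Proof of Theorem 1

Let the family be aligned and let $\beta$ be stationary. Every coordinate of $v_i(\theta_{\beta^*}(x),\theta_\beta(x))$ is linear in $x$, because $x$ contains the intercept. Hence $\mathbb E[g^\top v_i]=0$ for all $i$. Since $g^\top v_1\ge0$, it vanishes almost surely. Then $g^\top v_2\ge0$ almost surely, so it vanishes too. Continuing, all $g^\top v_i$ vanish almost surely, and so $\theta_\beta(x)=\theta_{\beta^*}(x)$.

Conversely, let $\mathcal C$ be the convex hull of $\{g\otimes z:\theta\ne\theta^*\}$. If $0\in\mathcal C$, then (3) gives a finite design with a spurious stationary point. Dropping redundant non-intercept features makes it full rank.

If $0\notin\mathcal C$, we use lexicographic separation (Martínez-Legaz, 1983). Choose a non-zero linear functional that is non-negative on $\mathcal C$. Repeat this inside its kernel, for the part of $\mathcal C$ that lies there. The dimension drops each time, so eventually no part of $\mathcal C$ remains. Each functional of $g\otimes z$ has the form $g^\top v_i$ with $v_i$ affine, so the family is aligned. ∎

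### B.2 Proof of Theorem 2

We transfer the population landscape to the sample, as in Mei et al. (2018). By the uniform law of large numbers, $J=L_n-L_n(\beta^*)$ converges to $\mathcal E$ in probability, in $C^2$ on compact sets. By Theorem 1 and full rank, $\beta^*$ is the only stationary point of $\mathcal E$, and $\nabla^2\mathcal E(\beta^*)\succ0$.

So, with probability tending to one, $J$ is strongly convex on a fixed small ball around $\beta^*$ and has an interior minimizer $\hat\beta_n$ there. On the rest of $\{|\beta|\le R\}$, both $|\nabla J|$ and $J-J(\hat\beta_n)$ lie between positive constants. On all of $\{|\beta|\le R\}$ we therefore have
$$|\nabla J(\beta)|^2\ge c\,(J(\beta)-J(\hat\beta_n))\ge c'|\beta-\hat\beta_n|^2 .$$
Lemma 1 with $\eta=0$ gives the linear rate. The usual Taylor expansion of $\nabla L_n(\hat\beta_n)=0$ gives the limit law.

Now let the family be coercive. If $|\beta_l|\to\infty$ and $\beta_l/|\beta_l|$ converges, then full rank gives $|\theta_{\beta_l}(x)|\to\infty$ with positive probability. By Fatou's lemma, $\mathcal E(\beta)\to\infty$ as $|\beta|\to\infty$. Choose $R$ so large that the ball contains the starting points and $\mathcal E$ exceeds its supremum over them by one on $\{R\le|\beta|\le R+1\}$. Rounds are short and decrease $J$, so no path enters this shell. For population boosting, take $J=\mathcal E$. ∎

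### B.3 Proof of Theorem 3 and Corollary 1

We place the bad design on a rare subpopulation and use the main population to steer boosting to the spurious point.

**Construction.** Take a finite full-rank design with features $z\in\mathbb R^q$, $z_1=1$, and write its coefficients as $K\times q$ matrices. Let $\Phi$ be its excess risk, $\Theta^*$ its truth and $\Theta^\circ$ a spurious stationary point. For part (b), let $\Theta^\circ$ be a trap. Let $\xi,\xi'$ be independent and uniform on $\{\pm1\}^q$, and define
$$x=\begin{cases}(1,\ \delta\xi,\ \xi',\ \xi')&\text{with probability }1-\omega,\\(1,\ z,\ z,\ 0)&\text{with probability }\omega.\end{cases}$$
This design has full rank. Write $\beta=(\alpha_0,\Theta_1,\Theta_2,\Theta_3)$ and put
$$\beta^*=(0,\Theta^\circ,\Theta^*-\Theta^\circ,\Theta^\circ-\Theta^*),\qquad\beta^\circ=(0,\Theta^\circ,0,0).$$
With $\alpha=(\alpha_0,\alpha_1,\alpha_2)$, $\alpha_1=\delta(\Theta_1-\Theta^\circ)$ and $\alpha_2=\Theta_2+\Theta_3$, the excess risk is
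$$\mathcal E(\beta)=(1-\omega)F(\alpha)+\omega\,\Phi(\alpha_0e_1^\top+\Theta_1+\Theta_2),$$
$$F(\alpha)=\mathbb E\,D(\delta\Theta^\circ\xi,\ \delta\Theta^\circ\xi+\alpha_0+\alpha_1\xi+\alpha_2\xi').$$
Thus $\beta^\circ$ is a spurious stationary point. Put $\Delta=\mathcal E-\mathcal E(\beta^\circ)$ and $\Phi^\circ=\Phi(\Theta^\circ)$.

Since $I(0)\succ0$, there is $r>0$ such that $F$ is strongly convex and smooth on $\{|\alpha|\le2r\}$, uniformly in $\delta\le r$. Choose $r_1$ and $\delta$ so small that every intercept-only start with $|\alpha_0|<r_1$ has $|\alpha|<r$ and
$$F(\alpha)\le\tfrac12\min\{F(\alpha'):r\le|\alpha'|\le2r\}. \tag{7}$$
Let $U$ be the set of these starts. We have $\mathcal E(0)=O(\delta^2+\omega)$. By Pinsker's inequality, an intercept-only model with $\mathcal E\le\mathcal E(0)$ has $P_{\alpha_0}$ within $O(\sqrt{\delta^2+\omega})$ of $P_0$ in total variation. Hence $U$ contains the best intercept-only model when $\delta$ and $\omega$ are small.

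Now fix $\delta$. The constants below do not depend on $\omega$ or $\nu$, both of which are taken small. Gradients are with respect to $\beta$. On $\{|\alpha|\le2r\}$ we have $F\asymp|\nabla F|^2\asymp|\alpha|^2$.

**Part (a).** Suppose that $\Theta_2=\Theta_3=0$ and $|\alpha|\le2r$. Since $\nabla\Phi(\Theta^\circ)=0$, we have $\Delta=(1+O(\omega))F$ and $|\nabla\mathcal E|\asymp|\alpha|$. The function $F$ is even in $\alpha_2$, so the derivatives of $\mathcal E$ in $\Theta_2$ and $\Theta_3$ are $O(\omega|\alpha|)$.

A step in those coordinates would gain only $O(\nu\omega^2|\alpha|^2)$, whereas Lemma 1 guarantees a gain of $c\nu|\alpha|^2$. So they are never selected, and $\Delta$ decreases geometrically. By (7), the path stays in $\{|\alpha|<r\}$, and it converges to $\beta^\circ$.

**Part (b).** Let $J=L_n-L_n(\beta^*)$. We work on the following event, whose probability tends to one. The sample second moments of the features are within a factor two of their expectations, and $J-\mathcal E$ has $C^2$ norm at most $\omega^2$ on the unit neighborhood of the compact set $\{|\alpha|\le2r,\ |\Theta_2|\le2\}$. On this set, Lemma 1 applies with $\eta=0$, and $J=F+O(\omega)$ in $C^1$.

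*Stage 1: approaching $\beta^\circ$.* While $|\alpha|<r$ and $|\Theta_2|\le1$, we have $|\nabla J|^2\ge cJ-C\omega$. Lemma 1 gives
$$F(\alpha^{[m]})\le e^{-c\nu m}F(\alpha^{[0]})+C\omega .$$
By (7), the condition $|\alpha|<r$ persists. Evenness gives $|\partial F/\partial\alpha_2|\le C|\alpha_2|$. So a step changes $N=|\Theta_2|+|\Theta_3|$ by at most $C\nu(N+\omega)$, and $N^{[m]}\le\omega e^{C\nu m}$.

Given $\zeta\in(0,1)$, choose first $T$ large and then $\omega$ small. At $m_1=\lceil T/\nu\rceil$ we then have $|\beta^{[m_1]}-\beta^\circ|\le\zeta$, and $N\le\zeta$ until that time.

*Stage 2: entering the basin.* Choose $\varrho<|\Theta^*-\Theta^\circ|$ so small that the closed ball of radius $2\varrho$ around $\beta^\circ$ has two properties. It lies in $\{|\alpha|<r,\ |\Theta_2|<1\}$, and on it the argument of $\Phi$ stays in a ball around $\Theta^\circ$ where $\Phi$ is strongly convex. Then $F$ and $\Phi-\Phi^\circ$ are non-negative on it and vanish together only at $\beta^\circ$. So there is $b>0$ with
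$$\Delta\ge\omega(F+\Phi-\Phi^\circ)\ge\omega b\qquad\text{for }\varrho\le|\beta-\beta^\circ|\le2\varrho. \tag{8}$$
Choose $\varrho_1<\varrho$ such that $\Phi-\Phi^\circ\le b/4$ when $|\beta-\beta^\circ|\le\varrho_1$.

While the path is in this smaller ball and $\Delta\ge\omega b/2$, we have $\Delta/2\le F\le2\Delta$. For small $\omega$, the gap $\tilde\Delta=J-\mathcal E(\beta^\circ)$ then satisfies $\tilde\Delta\asymp\Delta\asymp|\nabla J|^2$. By Lemma 1, each round multiplies $\tilde\Delta$ by at most $1-c\nu$ and has length at most $C\nu\tilde\Delta^{1/2}$. As in the finite-length argument of Absil et al. (2005), the total length from round $m_1$ on is at most
$$C\nu\sum_{l\ge0}(1-c\nu)^{l/2}(\zeta+\omega)\le C'(\zeta+\omega).$$
Choose $\zeta$, and then $\omega$, with $\zeta+C'(\zeta+\omega)<\varrho_1$. The path then reaches $\Delta<\omega b/2$ without leaving the smaller ball.

*Stage 3: staying there.* Since $J$ does not increase, $\Delta<\omega b/2+2\omega^2<\omega b$ from then on. Rounds are shorter than $\varrho$, so (8) keeps the path within $\varrho$ of $\beta^\circ$ forever.

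The whole path thus lies in the compact set $\{|\alpha|\le r,\ |\Theta_2|\le\varrho\}$. This set does not contain $\beta^*$, so $\mathcal E$ has a positive minimum on it. This proves (b). Corollary 1 follows from Theorem 2 and part (a). ∎

### B.4 Proof of Theorem 4

Put $\psi=\rho'$, $\chi(z)=z\psi(z)$, $a=d_1/\sigma^*$, $u=d_2$, $s=e^{-u}$ and $Z=s(\epsilon-a)$. Then $D=u+\mathbb E\rho(Z)-\mathbb E\rho(\epsilon)$, and
$$D_a=-s\,\mathbb E\psi(Z),\quad D_{aa}=s^2\,\mathbb E\psi'(Z),\quad D_u=1-\mathbb E\chi(Z),\quad D_{uu}=\mathbb E[\chi(Z)+Z^2\psi'(Z)].$$
The function $s\mapsto\mathbb E[\epsilon\psi(s\epsilon)]$ is strictly increasing and equals one at $s=1$. Hence $D_u(0,u)$ has the sign of $u$.

**Balanced case.** Here $D_a(0,u)=0$ and $D_{aa}>0$, so (1) holds. Letting $s\to0$ in the balance condition gives $\psi(0)=0$. Thus $\chi\ge0$, and $D(0,u)$ is strictly convex with its minimum at $u=0$. Moreover, $D(a,u)\ge D(0,u)$, and $D(a,u)\to\infty$ as $|a|\to\infty$, locally uniformly in $u$. This proves coercivity.

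**Certificates.** The following holds with or without balance. Letting $\sigma\to0$ and $\sigma\to\infty$ shows that $e_1$ and $e_2$ are limit directions. So any certificate is diagonal, and (6) reads
$$b_1aD_a+b_2uD_u\ge M_{11}a^2D_{aa}+2M_{12}auD_{au}+M_{22}u^2D_{uu}.$$
For $a=0$ and $u<0$, we have $D_{uu}\ge1-D_u\ge|D_u|>0$. Hence $b_2\ge M_{22}|u|$ for all $u<0$. It follows that $M_{22}=M_{12}=0$ and $b_2\ge0$.

Next, choose $z_0$ with $\chi(z_0)>1$, set $a=-z_0e^u$ and let $u\to\infty$. Then $Z\to z_0$, so $aD_a\to\chi(z_0)$ and $uD_u\to-\infty$. The right side is non-negative, so $b_2=0$. Therefore *every certificate vanishes outside the entry $(1,1)$*, and
$$b_1aD_a\ge M_{11}a^2D_{aa}\ge0 .$$

**Unbalanced case.** Now $D_a(0,u)\ne0$ for some $u$. Taking small $a$ of either sign gives $b_1=0$, and then $M_{11}=0$. Lemma 2 applies. ∎

### B.5 Proof of Theorem 5

Let $\Psi$ denote the digamma function.

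**Gaussian, log-normal, log-logistic and Weibull.** Taking logarithms of the response does not change $D$, so Theorem 4 applies. The first three have symmetric errors. For the Weibull family, $\rho(z)=e^z-z$ and $\mathbb E\rho'(s\epsilon)=\Gamma(1+s)-1$, which is not identically zero.

**Gamma.** Let $\tau$ be the shape, $a=d_1$, $u=-d_2$ and $h(\tau)=\log\Gamma(\tau)-\tau\log\tau+\tau$. Then $D=A(u)+B(a,u)$, where
$$A=h(\tau)-h(\tau^*)-h'(\tau^*)(\tau-\tau^*),\qquad B=\tau^*e^{-u}(e^{-a}-1+a). \tag{9}$$
The standard bounds $1/(2\tau^2)<\Psi'(\tau)-1/\tau<1/\tau^2$ on $h''$ give
$$\tfrac12\le\frac{A'(u)}{1-e^{-u}}\le1\qquad(u\neq0). \tag{10}$$
Both (1) and coercivity follow.

**Negative binomial.** We have $g_1=r(\mu-\mu^*)/(r+\mu)$, which gives the first half of (1). Now let $\mu=\mu^*$. The score for $r$ is an affine function of $y$ plus
$$\Psi(y+r)-\Psi(r)=\int_0^1t^{r-1}\frac{1-t^y}{1-t}\,dt .$$
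For $0<t<1$, the expectation $\mathbb E\,t^y=(1+\mu(1-t)/r^*)^{-r^*}$ is strictly decreasing in $r^*$. So the expected score is strictly increasing in $r^*$, and it vanishes at $r^*=r$. This gives the second half of (1).

In the remaining cases we show that certificates vanish and apply Lemma 2.

**Censored families.** On the location-scale level, we may assume that $\min(y,0)$ is observed. Let $\mu^*\to-\infty$ with $d$ and $\sigma^*$ fixed. The censored observations then make a vanishing contribution to $g$ and $H$. Indeed, for Gaussian and logistic errors, their probability decays at least exponentially while the derivatives of their loss grow polynomially. In the Weibull case, the decay is doubly exponential and the growth is exponential.

So a certificate of the censored family is also one of the uncensored family. By Section B.4, it is zero in the Weibull case and otherwise vanishes outside the entry $(1,1)$. For Gaussian and logistic errors, integration by parts gives
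$$I_{12}(0)=\int_{-\infty}^0\psi(\chi-1)f\,dz=\int_{-\infty}^0z\psi'(z)f(z)\,dz<0 .$$
Lemma 3(c) applies.

**Beta.** Let $\mu$ be the mean and $\phi$ the precision, so that the shapes are $a=\mu\phi$ and $b=(1-\mu)\phi$. In the coordinates $(\log a,\log b)$, the Fisher information is
$$\operatorname{diag}\big(a^2\Psi'(a),\,b^2\Psi'(b)\big)-\Psi'(a+b)\,(a,b)^\top(a,b).$$
The $\theta$-gradients of these coordinates are $(1-\mu,1)$ and $(-\mu,1)$.

For $b=1$ and $a\to0$, the matrix tends to $\operatorname{diag}(1,0)$, so $(1,1)$ is a limit direction. By symmetry, so is $(-1,1)$. For $a=b\to\infty$, the matrix $I(\theta)$ is diagonal with $I_{11}\sim a/2$ and $I_{22}\to1/2$, so $(1,0)$ is a third one. Hence $V$ and all $W_i$ are multiples of the identity.

Take $\theta^*=(0,\log\phi^*)$, $d=(1,-1)$ and $\mu_t=1/(1+e^{-t})$. As $\phi^*\to\infty$, Stirling's formula gives
$$\frac{D(\theta^*,\theta^*+td)}{\phi^*}\to e^{-t}\big[\log2+\mu_t\log\mu_t+(1-\mu_t)\log(1-\mu_t)\big].$$
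The limit is positive at $t=1$ and tends to zero as $t\to\infty$. So Lemma 3(b) applies for large $\phi^*$.

**Zero-inflated Poisson.** As $\mu\to0$, the outcome $y=1$ has probability $(1-\pi)\mu+O(\mu^2)$ and score $(1,-\pi)+O(\mu)$. All other outcomes contribute $O(\mu^2)$ to $I$. So $(1,-\pi)$ is a limit direction for every $\pi\in(0,1)$, and the certificate consists of multiples of the identity.

Take $\theta^*=(\log\mu^*,-1)$, $d=(1,2)$ and $\lambda_t=e^t/(1+e^{2t-1})$. As $\mu^*\to0$,
$$\frac{D(\theta^*,\theta^*+td)}{\mu^*}\to\lambda_0\log\frac{\lambda_0}{\lambda_t}-\lambda_0+\lambda_t . \tag{11}$$
Since $\lambda_1=\lambda_0\ne\lambda_{1/2}$, the limit is positive at $t=1/2$ and zero at $t=1$. Lemma 3(b) applies.

**Zero-inflated negative binomial.** The same expansion gives the limit directions $(1,0,-\pi)$. As $\pi\to0$, the Fisher matrix tends to $\operatorname{diag}(i_1,i_2,0)$, where $\operatorname{diag}(i_1,i_2)$ is the negative binomial information.

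Now let $r\to0$ while keeping $p_0=(1+\mu/r)^{-r}$ equal to $1/2$. Then $i_1=r\mu/(r+\mu)\to0$. On the other hand, $i_2$ is at least the information in the indicator of $y=0$, which is $(i_1-\log2)^2$. So $e_2$ is a limit direction too.

Hence each matrix of the certificate is diagonal, with equal first and third entries. The limit (11) also holds along $d=(1,0,2)$, so these entries vanish by Lemma 3(b). Finally, the score for $\theta_3$ is a non-constant affine function of the indicator of $y=0$. Thus $I_{23}$ is a non-zero multiple of $\partial p_0/\partial r\ne0$, and Lemma 3(c) applies.

**Student $t$.** First fix $\mu=0$ and consider the family with $\theta=(\log\sigma,\log\tau)$, where $\tau$ denotes the degrees of freedom. Its information is (Lange et al., 1989)
$$I_{11}=\frac{2\tau}{\tau+3},\qquad I_{12}=\frac{-2\tau}{(\tau+1)(\tau+3)},$$
$$I_{22}=\frac{\tau^2}4\Big[\Psi'\big(\tfrac\tau2\big)-\Psi'\big(\tfrac{\tau+1}2\big)\Big]-\frac{\tau(\tau+5)}{2(\tau+1)(\tau+3)} .$$
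This tends to $\operatorname{diag}(2,0)$ as $\tau\to\infty$ and to $\operatorname{diag}(0,1)$ as $\tau\to0$. So certificates are diagonal.

Let $\sigma^*=1$, $u=d_1$ and $\tau=\tau^*\to\infty$. Then (6) gives $b_1u(1-e^{-2u})\ge2M_{11}u^2e^{-2u}$. Letting $u\to-\infty$ yields $M_{11}=M_{12}=0$.

Next, fix $\theta$ and let $\tau^*\to\infty$, so that $d_2\to-\infty$. The derivatives of $\ell$ grow at most logarithmically in $y$. Hence $g$ and $H$ converge to the derivatives of $D_\infty(\theta)=\mathrm{KL}(N(0,1)\|P_\theta)$. Dividing (6) by $d_2^2$ gives $M_{22}\,\partial_2^2D_\infty\le0$. A non-negative, non-constant function on $\mathbb R$ is not concave, so $M_{22}=0$.

Dividing by $|d_2|$ now gives $b_2\,\partial_2D_\infty\le0$. But $\partial_2D_\infty$ takes both signs. For $\sigma=1$, the positive function $D_\infty$ tends to zero as $\tau\to\infty$, while for fixed $\tau$ we have $D_\infty=\tau\log(1/\sigma)+O(1)$ as $\sigma\to0$. So $b_2=0$. By Lemma 3(c) and Lemma 2, the two-parameter family has a trap.

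Now add a location predictor whose true and fitted coefficients are zero. By symmetry, the first derivative of $D$ in $\mu$ vanishes, as do its mixed derivatives with the other parameters. Moreover,
$$\partial_\mu^2D=-\int\partial_y\ell(y,\theta)\,\partial_yp_{\theta^*}(y)\,dy>0,$$
because both densities are symmetric and strictly unimodal. The design has full rank, so the enlarged Hessian is positive definite and the point is still a trap. ∎

### B.6 Proof of Theorem 6

The next lemma provides substitutes for smoothness and convexity.

**Lemma 4.** *For the families in Theorem 6, all $|\theta^*|\le\Lambda$ and all $\theta$,*
$$|g|+|H|\le C(1+D), \tag{12}$$
$$d_1g_1\ge0,\qquad D\le C\log(e+|d_1|)\,d_1g_1+4\,d_2g_2. \tag{13}$$

*Proof.* Use the variables $(a,u)$ of Section B.4 or of (9). Write $D=A(u)+B(a,u)$ with $A(u)=D(0,u)$. We will verify the following for some $c_0,C_0>0$:

- (i) $uA'\ge A/2$, and $A'\ge c_0$ on $[1,\infty)$.
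- (ii) $aB_a\ge B\ge0$.
- (iii) $0\le-B_u\le C_0B$.
- (iv) If $u\ge1$ and $B\ge c_0/(2C_0)$, then $uB\le C\log(e+|a|)\,aB_a$.

These properties imply
$$-uB_u\le uA'/2+C\log(e+|a|)\,aB_a .$$
Indeed, the left side is non-positive for $u\le0$ and at most $C_0aB_a$ for $0<u\le1$. For $u\ge1$ it is at most $C_0uB$, which is bounded through (i) if $B<c_0/(2C_0)$ and through (iv) otherwise. Hence $uD_u\ge A/4-C\log(e+|a|)\,aD_a$. Together with (ii), this proves (13).

*Gamma.* Property (i) follows from (10), and (ii) from convexity in $a$. Property (iii) holds because $B_u=-B$. Under the hypothesis of (iv), $u\le C+\log(e^{-a}-1+a)$. For $a>0$, this is at most $C\log(e+a)$. For $a<0$, it is at most $C+|a|$, and then $aB_a\ge|a|B$. In both cases (iv) follows. Finally, (12) follows from (9), (10) and the bounds $|A''|\le1+|A'|$, $e^{-u}\le C(1+A)$ and $e^{-a}\le C(e^{-a}+a)$.

*Location-scale families.* Normalize $\rho(0)=0$ and recall that $\psi(0)=0$. Properties (i) and (ii) follow from the convexity shown in Section B.4. The growth assumption gives $1\le\chi'/\psi\le C_0$ away from zero, so $\chi\le C_0\rho$.

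For $q\in\{\rho,\chi\}$, put $T_q(a)=\mathbb E\,q(s(\epsilon-a))$. Then $B=T_\rho(a)-T_\rho(0)$ and $-B_u=T_\chi(a)-T_\chi(0)$. Balance and its derivative in $s$ give $\mathbb E\,q'(s\epsilon)=0$ for both choices of $q$. Consequently,
$$T_q'(a)=s\int q'(sx)\,f(x)\left[\frac{f(a)}{f(0)}-\frac{f(x+a)}{f(x)}\right]dx .$$
By log-concavity, the bracket has the sign of $ax$. So the whole integrand has the sign of $a$, and $1\le T_\chi'/T_\rho'\le C_0$ for $a\ne0$. This proves (iii), and also $|D_{au}|\le C_0|D_a|$.

If $s\le1$ and $s|a|\le1$, the mean value theorem gives $B\le Cs|a|$. Under the hypothesis of (iv) we therefore have $s|a|\ge c$. Thus $u\le C\log(e+|a|)$, and (iv) follows from (ii).

For (12), strict convexity of $A$ gives $|u|\le C(1+A)$. Hence
$$\mathbb E\chi(Z)\le C_0\,\mathbb E\rho(Z)=C_0\,(D-u+\mathbb E\rho(\epsilon))\le C(1+D).$$
This bounds $D_u$ and $D_{uu}$. Put $N_s=\chi(s)+\chi(-s)$. Since $\chi$ increases away from zero, $N_s\le C\,\mathbb E\chi(s\epsilon)\le C(1+A)$. Splitting the expectations at $|\epsilon-a|=1$ gives
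$$|D_a|\le\mathbb E\chi(Z)+N_s,\qquad D_{aa}\le C\,\mathbb E\chi(Z)+f(0)N_s .$$
This proves (12). ∎

**Step 1: uniform gradient error.** For $R\ge1$, let
$$\eta=\sup_{\|\beta\|_1\le R}\|\nabla L_n(\beta)-\nabla\mathcal E(\beta)\|_\infty,\qquad Y_i=\sup_{|\theta|\le R}\big(|\nabla\ell|+|\nabla^2\ell|\big)(y_i,\theta).$$
We have $\mathbb EY_i^2\le Ce^{CR}$. For the location-scale families, this holds because $\psi$ and $\psi'$ grow polynomially and $\epsilon$ has all moments. For the gamma family, $Y_i\le Ce^{CR}(1+y_i+|\log y_i|)$.

We use the contraction inequality of Maurer (2016). If $|h_i(t)-h_i(t')|\le|\phi_i(t)-\phi_i(t')|$ for real-valued $h_i$ and vector-valued $\phi_i$, then
$$\mathbb E\sup_t\sum_i\varsigma_ih_i(t)\le\sqrt2\,\mathbb E\sup_t\sum_{i,l}\varsigma_{il}\phi_{il}(t),$$
where the $\varsigma$ are independent random signs. After symmetrization, apply it conditionally on the data, with $t=(\beta,j,v)$, $|v|\le1$, and
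$$h_i=\partial_k\ell(y_i,\theta_\beta(x_i))\,v^\top x_{ij},\qquad\phi_i=Y_i\,(\theta_\beta(x_i),v^\top x_{ij}).$$
This yields
$$\mathbb E\eta\le CR\;\mathbb E\max_j\Big|\frac1n\sum_i\varsigma_iY_ix_{ij}\Big|\le Ce^{CR}q_n^{-1/2}.$$
The last step uses the bounded differences inequality, conditionally on the data, and a union bound over $j$. The same argument shows that the sample matrices $\Sigma_j$ converge uniformly in $j$.

So, if $R=o(\log q_n)$, then with probability tending to one $\eta\le q_n^{-1/4}$ and all $Q_j$ have eigenvalues in $[\kappa/2,2/\kappa]$. For population boosting, $\eta=0$.

**Step 2: control of the path.** Write $E_l=\mathcal E(\beta^{[l]})$, $G_l=\|\nabla\mathcal E(\beta^{[l]})\|_\infty$ and $t=\nu m$. Assumption 1 gives $E_0\le C$. By (12), $\log(1+D)$ is Lipschitz in $\theta$. Also, $|\theta_{\beta'}(x)-\theta_\beta(x)|\le\|\beta'-\beta\|_1$. Hence, whenever $E_l\le E_0+1$, the gradient $\nabla\mathcal E$ is bounded and Lipschitz on the unit $\|\cdot\|_1$-ball around $\beta^{[l]}$, with constants independent of $p$.

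Apply Lemma 1. The increments of $L_n$ and $\mathcal E$ over a round differ by at most $\eta$ times its length. So, as long as this unit ball lies in the region of Step 1,
$$E_{l+1}\le E_l-c\nu G_l^2+C\nu\eta^2,\qquad\|\beta^{[l+1]}-\beta^{[l]}\|_1\le C\nu(G_l+\eta). \tag{14}$$
If $Ct\eta^2\le1$, summing (14) gives $E_l\le E_0+1$ for $l\le m$, and $\nu\sum_{l<m}G_l^2\le C$. By the Cauchy–Schwarz inequality, the path up to round $m$ has length at most $C\sqrt t$. By induction, all these bounds hold for $m\le m_n$ if we take $R=C(1+\sqrt{\nu m_n})=o(\log q_n)$ in Step 1.

**Step 3: the rate.** The expectation $\mathbb E[d_kg_k]$ is the inner product of $\nabla\mathcal E(\beta)$ with the part of $\beta-\beta^*$ that belongs to parameter $k$. Taking expectations in (13) therefore gives
$$E_l\le C\,G_l\,R_l\log R_l\qquad\text{whenever }R_l\ge e+\|\beta^{[l]}-\beta^*\|_1. \tag{15}$$

Let $C_2$ be a large constant. Suppose first that $G_l\le C_2\eta$ for some $l<m$. Then (14) and (15) give
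$$E_m\le C\eta(1+\sqrt t)\log(e+t)+Ct\eta^2 .$$
This implies (2), since either $\eta=0$, or $\eta\le q_n^{-1/4}$ and $t=o(\log^2q_n)$.

Otherwise, the $\eta$-terms in (14) can be absorbed, and $E_l$ is non-increasing up to round $m$. We compare the decrease in risk with the length of the path, following an idea used for convex problems by DeVore and Temlyakov (1996) and Zhang and Yu (2005). Put $R_0=e+2\Lambda$ and $R_{l+1}=R_l+C\nu G_l$, so that (15) applies. Then
$$E_{l+1}\le E_l\Big(1-c\,\frac{R_{l+1}-R_l}{R_l\log R_l}\Big)\le E_l\Big(\frac{\log R_l}{\log R_{l+1}}\Big)^{c}.$$
Hence $E_m\le C(\log R_m)^{-c}$, which proves (2) if $R_m\ge t^{1/4}$.

If instead $R_m<t^{1/4}$, Step 2 provides some $l<m$ with $G_l\le Ct^{-1/2}$. Then (15) gives $E_m\le E_l\le Ct^{-1/4}\log t$, which again implies (2). ∎
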